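# The Exact Asymptotic Minimax Risk of Estimating the KL Divergence between Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider estimating $D(P\|Q)$ on $S$ symbols from $m$ samples of $P$ and $n$ samples of $Q$, when the likelihood ratio is at most $u$. Earlier work determines the minimax mean squared error up to constant factors, assuming $u\gtrsim(\ln S)^2$ and upper limits on the sample sizes. We determine it up to a factor $1+o(1)$ wherever it vanishes in that range. Our result also covers arbitrarily large samples and regimes with bounded $u$. The optimal bias is the maximum of two terms, one from an edge of the cone $\{p\le uq\}$ and one from its vertex. The vertex constant is a bivariate approximation error for functions with spectrum in an explicit ellipse. Two transitions invisible at the level of rates follow: one at a critical value of $um/n$, and one at sample sizes $n\asymp S\ln S$.

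**Index Terms.** KL divergence, sharp minimax constants, large alphabets, entire functions of exponential type, minimax lower bound.

## I. INTRODUCTION

We observe $m$ samples from $P=(p_1,\dots,p_S)$ and $n$ samples from $Q=(q_1,\dots,q_S)$, all independent, and wish to estimate $D(P\|Q)=\sum_ip_i\ln(p_i/q_i)$. Let $\mathcal U_{S,u}$ be the set of pairs with $p_i\le uq_i$ for all $i$. The object of study is
$$R=\inf_{\hat D}\sup_{(P,Q)\in\mathcal U_{S,u}}\mathbb E\big(\hat D-D(P\|Q)\big)^2 .$$

*Notations.* Limits are taken as $S\to\infty$, with $m,n,u$ depending on $S$ and $u\ge u_0$ for a fixed $u_0>1$. Constants may depend on $u_0$. We write $a\sim b$ if $a/b\to1$ and $a\ll b$ if $a/b\to0$; the symbols $\lesssim$ and $\asymp$ hide constant factors. Throughout,
$$\rho=um/n .$$
The *spectrum* of a function is the support of its distributional Fourier transform, normalized so that $e^{i\xi\cdot w}$ has spectrum $\{\xi\}$. For a compact convex symmetric set $K\subset\mathbb R^d$, let $\mathcal B(K)$ consist of the real continuous functions of polynomial growth with spectrum in $K$, and put
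$$A[f;K]=\inf_{G\in\mathcal B(K)}\ \sup_{\mathbb R^d}|f-G| .$$
The closed unit ball of $\mathbb R^d$ is $B_d$.

### A. Background and main results

Han, Jiao and Weissman [1, Theorem 1] proved that
$$R\asymp\Big(\frac S{m\ln m}+\frac{Su}{n\ln n}\Big)^2+\frac{(\ln u)^2}m+\frac un\tag{1}$$
when $m\gtrsim S/\ln S$, $n\gtrsim Su/\ln S$, $u\gtrsim(\ln S)^2$ and $\ln S\gtrsim\ln(m\vee n)$. Bu, Zou, Liang and Veeravalli [2] independently obtained this rate, with $\ln S$ in the denominators and a weaker upper limit on $n$. The later paper [3] gives rate-optimal estimators for $\alpha$-divergences of integer order without Poissonization or sample splitting. These results build on entropy estimation [4]–[6], and all of them leave a constant factor undetermined.

To state the exact answer, define the functions (extended by continuity)
$$f_0(s)=s^2\ln s^2,\qquad F(s,t)=s^2\ln\big(1+t^2/s^2\big),$$
the ellipses
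$$K_\rho=\Big\{(\xi,\eta):\frac{\xi^2}{1+\rho}+\eta^2\le1\Big\},$$
and the constants
$$\beta=A[f_0;B_1],\qquad \kappa(\rho)=A[F;K_\rho],\qquad \alpha=\sup_{a>0}A[F(a,\cdot);B_1].$$
These are relatives of the Bernstein constants of approximation theory [10].

**Proposition 1.** *The constants $\alpha$ and $\beta$ are positive and finite. The function $\kappa$ is finite, continuous and nonincreasing on $[0,\infty)$, with limit $\alpha$ at infinity. The function $\rho\kappa(\rho)$ is strictly increasing, and there is a unique $\rho_*\in(0,\infty)$ with $\rho_*\kappa(\rho_*)=\beta$.*

The edge bias, the vertex bias and the variance are
$$b_{\rm e}=\frac{\beta S}{4m\ln S},\qquad b_{\rm v}=\frac{\kappa(\rho)\,Su}{4n\ln S},$$
$$V=\sup_{0<x<1}\Big[\frac{x(1-x)}m\Big(\ln\frac{u-x}{1-x}\Big)^2+\frac{x(u-1)^2}{n(u-x)}\Big].$$
Note that $b_{\rm v}\ge b_{\rm e}$ exactly when $\rho\ge\rho_*$. Our main result follows.

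**Theorem 1.** *Let $m\gg S/\ln S$ and $n\gg Su/\ln S$. If either $um\gg S\ln S$ or $\rho\ge\rho_*$, then*
$$R\sim\Big(\frac S{4\ln S}\,\max\Big\{\frac\beta m,\ \frac{u\,\kappa(um/n)}n\Big\}\Big)^2+V.\tag{2}$$

The conditions $u\gtrsim(\ln S)^2$ and $m\gg S/\ln S$ imply $um\gg S\ln S$. Hence Theorem 1 applies to every sequence covered by [1] or [2] along which the risk vanishes. It places no upper limit on $m$, $n$ or $u$.

When $u\to\infty$, the proof of Lemma 1 shows that
$$V\sim\max_{0\le x\le1}\big[x(1-x)(\ln u)^2/m+xu/n\big].$$
This gives the following consequence.

**Corollary 1.** *Let $u\gtrsim(\ln S)^2$, $m\gg S/\ln S$ and $n\gg Su/\ln S$. If $n\ge um/\rho_*$, then*
$$R\sim\Big(\frac{\beta S}{4m\ln S}\Big)^2+\frac{(\ln u)^2}{4m}.$$
*If $n\ll um$, then $R\sim\big(\alpha Su/(4n\ln S)\big)^2+V$.*

Thus the two bias terms in (1) do not add. Once $n$ reaches $um/\rho_*$, further samples from $Q$ leave the risk unchanged to first order.

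The next theorem treats a complementary regime, in which the edge term disappears.

**Theorem 2.** *If $Su/\ln S\ll n\ll S\ln S$ and $\rho\gtrsim1$, then $R\sim b_{\rm v}^2+V$.*

For example, fix $u$ and $\rho<\rho_*$. In units of $Su/(4n\ln S)$, the optimal bias is $\kappa(\rho)$ for $S/\ln S\ll n\ll S\ln S$. It is the strictly larger number $\beta/\rho$ for $n\gg S\ln S$. In particular, the last hypothesis of Theorem 1 cannot be dropped.

Our estimator uses the values of $S$ and $u$, whereas the rate-optimal estimator of [1] needs neither.

### B. Approximation on a cone: the approach

For one symbol put $\lambda=mp$ and $\mu=nq$, and parametrize the cone $\{0\le p\le uq\}$ by $s^2=np/u$ and $t^2=nq-np/u$. Then
$$\lambda=\rho s^2,\qquad\mu=s^2+t^2,\qquad p\ln\frac pq=p\ln u-\frac unF(s,t).\tag{3}$$

The ellipse has a simple origin. The constraint says that $Q$ is a mixture containing $P$ with weight $1/u$. If each sample from $Q$ carried the label of its component, we would observe independent Poisson counts with means $(1+\rho)s^2$ and $t^2$. With $S$ symbols, frequencies up to $2\sqrt{\ln S}$ in the square roots of these means can be resolved. This gives the spectrum $2\sqrt{\ln S}\,K_\rho$ and the lower bound $b_{\rm v}$.

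The central step, Lemma 5, shows that near the vertex the same frequencies can be resolved *without* the labels. The reason is that a radial function of $(\sqrt{1+\rho}\,s,t)$ depends only on $\lambda+\mu$, and short translations of it cost little variance. Far from the vertex only the singularity of $p\ln p$ remains, and it produces $b_{\rm e}$.

Several ingredients come from earlier work:

- Unbiased estimation of an approximant, paired with priors obtained by duality, goes back to Lepski, Nemirovski and Spokoiny [7]. Cai and Low [8] used it to obtain a sharp constant of Bernstein type in a Gaussian model.
- Polyanskiy and Wu [9] combined duality with complex analysis to find rates for related problems.
- Our initial estimator is a Poisson version of those of Grassberger [11] and of Zhang and Grabchak [12].
- Multiplying $p$ by a weighted approximation of $\ln q$ is taken from [1], [2].
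- Joint priors on $(P,Q)$ were suggested in [2] as a way to relax the condition on $u$.

Section II studies the initial estimator, and Section III corrects its bias. Section IV proves the lower bounds, and Section V concludes. The lemmas and Proposition 1 are proved in the appendices.

## II. PERFORMANCE OF THE HARMONIC ESTIMATOR

By Lemma 8 in Appendix A, it suffices to prove the theorems in the Poisson model. There the counts $X_i\sim\mathrm{Poi}(mp_i)$ and $Y_i\sim\mathrm{Poi}(nq_i)$ are independent, and we denote the minimax risk by $R_P$. Passing to subsequences, we also assume that $\rho\to\rho_\infty\in[0,\infty]$.

We first identify $V$ as a worst-case variance. Let
$$\phi_c(r)=\frac{r(\ln r-c)^2}m+\frac{(r-1)^2}n,$$
$$v(x,y)=\frac{x(1-x)}m\Big(\ln\frac{x(1-y)}{y(1-x)}\Big)^2+\frac{(x-y)^2}{ny(1-y)},$$
so that $V=\sup_xv(x,x/u)$.

**Lemma 1.**

1. *There is $c_*=c_*(m,n,u)$ such that $\sum_{i:q_i>0}q_i\phi_{c_*}(p_i/q_i)\le V$ on $\mathcal U_{S,u}$.*
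2. *We have $V\asymp(\ln u)^2/m+u/n$.*
3. *For each $\epsilon>0$ there is $\delta\in(0,u_0-1)$ such that, for all $m,n,u$, some $x\in[\delta,1-2\delta]$ satisfies $|v(x,(x+\delta)/u)-V|\le\epsilon V$.*

Let $H_j=\sum_{l=1}^j1/l$, with $H_0=H_{-1}=0$, and define
$$\hat D_0=\sum_i\frac{X_i}m\Big(H_{X_i-1}-H_{Y_i}+\ln\frac nm\Big)-(1+c_*)\Big(\sum_i\frac{X_i}m-1\Big)+\Big(\sum_i\frac{Y_i}n-1\Big).$$
Its bias involves the exponential integral $E_1(z)=\int_1^\infty e^{-zr}\,dr/r$, through the bounded continuous functions
$$h_0(s)=s^2E_1(s^2),\qquad h_1(s,t)=s^2E_1(s^2+t^2),\qquad h_2(s,t)=\rho^{-1}h_0(\sqrt\rho\,s).$$
Put $h=h_1-h_2$.

**Lemma 2.** *On $\mathcal U_{S,u}$,*
$$D(P\|Q)=\mathbb E\hat D_0+\frac un\sum_ih(s_i,t_i),\qquad \sqrt{\operatorname{Var}\hat D_0}\le\sqrt V+C\sqrt S\Big(\frac1m+\frac un\Big).$$

So $\hat D_0$ already has the required variance, and it remains to estimate $\sum_ih(s_i,t_i)$.

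## III. CONSTRUCTION OF THE OPTIMAL ESTIMATOR

### A. Estimator construction

Let $X\sim\mathrm{Poi}(\lambda)$ and $Y\sim\mathrm{Poi}(\mu)$ be the counts of one symbol. Let $Z=(Z_1,Z_2)$ have density $\pi^{-2}e^{-|Z|^2}$ on $\mathbb C^2$, and set
$$z_1=\lambda+\sqrt\lambda Z_1,\qquad z_2=\mu+\sqrt\mu Z_2.$$
The next identity is the classical Charlier expansion written in the Bargmann space [13]. Here $(X)_j$ is the falling factorial.

**Lemma 3.** *Let $g(\lambda,\mu)=\sum g_{jl}\lambda^j\mu^l$ be entire of exponential type with real coefficients, and put $\tilde g=\sum g_{jl}(X)_j(Y)_l$. Then*
$$\mathbb E\tilde g=g(\lambda,\mu),\qquad \mathbb E\tilde g^2=\mathbb E|g(z_1,z_2)|^2.$$
*Moreover, for $j=1,2$ and $\tau\ge0$,*
$$2(\operatorname{Im}\sqrt{z_j})^2=|z_j|-\operatorname{Re}z_j\le\tfrac12|Z_j|^2,\qquad\mathbb Ee^{\tau|Z|}\le C(1+\tau)^3e^{\tau^2/4}.\tag{4}$$

By (3), a function of $(s,t)$ that has compact spectrum and is even in each variable is an entire function of $(\lambda,\mu)$ of exponential type. Lemma 3 therefore applies to it. We first approximate $h_1$ and $h_2$ separately.

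**Lemma 4.** *For $\sigma\ge1$ there are $g_1\in\mathcal B(\sigma B_2)$ and $g_2\in\mathcal B(\sigma K_\rho)$, even in each variable, such that for all $(s,t)$,*
$$|h_1-g_1|\le\frac C{\sigma^2}\min\Big\{1,\frac1{\sigma\sqrt\mu}\Big\},\qquad|h_2-g_2|\le\frac{\beta+C/\sigma}{\rho\sigma^2},$$
$$\mathbb E\tilde g_1^2+\mathbb E\tilde g_2^2\le C\sigma^C(1+1/\rho)^2e^{\sigma^2/4}.$$
*The constant $C$ is universal.*

The next lemma allows a jointly optimal approximation to be used near the vertex.

**Lemma 5.** *Fix $\epsilon>0$ and a compact set $I\subset(0,\infty)$. There are $c,C>0$ with the following property. Let $\rho'\in I$, $\rho\ge\rho'$ and $\sigma\ge1$. Let $g\in\mathcal B(\sigma K_{\rho'})$ be bounded and even in each variable. Then there are a function $\omega:\mathbb R^2\to[0,1]$, equal to one where $\mu\le c\sigma^2$, and a statistic $T(X,Y)$ such that for all $(s,t)$,*
$$|\mathbb ET-\omega g|\le C\sigma^{-2}\|g\|_\infty,\qquad\mathbb ET^2\le C\|g\|_\infty^2\,e^{(1+\epsilon)\sigma^2/4}.$$

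Best approximations exist by Lemma 9. Averaging over sign changes, we take them to be even in each variable.

**Estimator Construction 1.** Fix $\epsilon>0$ and let $\sigma^2=4\ln S/(1+2\epsilon)$. Choose $T$ as follows.

1. If $\rho_\infty=0$, let $T=0$.
2. If $0<\rho_\infty<\infty$, let $G$ be a best approximation of $h$ from $\mathcal B(\sigma K_\rho)$. Apply Lemma 5 with $\rho'=\rho$ and $g=G-g_1+g_2$.
3. If $\rho_\infty=\infty$, use Proposition 1 to fix $\rho'$ with $\kappa(\rho')+\beta/(1+\rho')\le(1+\epsilon)\alpha$. Let $G$ be a best approximation of $h_1$ from $\mathcal B(\sigma K_{\rho'})$. Apply Lemma 5 with $g=G-g_1$.

The estimator is
$$\hat D=\hat D_0+\frac un\sum_i(\tilde g_1-\tilde g_2+T)(X_i,Y_i).$$

### B. Estimator analysis

*1) Bias.* By Lemma 2, $D-\mathbb E\hat D=(u/n)\sum_ie(s_i,t_i)$, where $e=h-g_1+g_2-\mathbb ET$. All bounds below are uniform in $(s,t)$.

In case 1, Lemma 4 gives $\sigma^2|e|\le(1+o(1))\beta/\rho$.

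In cases 2 and 3, Lemmas 4 and 10 give $\|g\|_\infty=O(\sigma^{-2})$. Also $|h_1-g_1|=O(\sigma^{-4})$ wherever $\omega<1$. In case 2,
$$e=\omega(h-G)+(1-\omega)(h-g_1+g_2)+O(\sigma^{-4}),$$
and therefore
$$\sigma^2|e|\le\omega\,\kappa(\rho)+(1-\omega)\,\beta/\rho+o(1).\tag{5}$$
In case 3,
$$e=\omega(h_1-G)+(1-\omega)(h_1-g_1)-(h_2-g_2)+O(\sigma^{-4}),$$
so $\sigma^2|e|\le(1+\epsilon)\alpha+o(1)\le(1+\epsilon)\kappa(\rho)+o(1)$.

Since $u/(n\rho)=1/m$, in every case
$$|\mathbb E\hat D-D|\le(1+2\epsilon)(1+\epsilon+o(1))\,(b_{\rm e}\vee b_{\rm v}).\tag{6}$$

Under the hypotheses of Theorem 2, case 1 does not occur. Since $\sum_i\mu_i=n$, at most $n/(c\sigma^2)=o(S)$ symbols have $\omega<1$. By (5) and the bound in case 3, inequality (6) then holds with $b_{\rm v}$ in place of $b_{\rm e}\vee b_{\rm v}$.

*2) Variance.* By independence and Lemmas 4 and 5,
$$\operatorname{Var}(\hat D-\hat D_0)\lesssim S^{1+\frac{1+\epsilon}{1+2\epsilon}}\Big(\frac1m+\frac un\Big)^2=o\big((b_{\rm e}\vee b_{\rm v})^2\big).$$
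With Lemma 2, this gives $\sqrt{\operatorname{Var}\hat D}\le\sqrt V+o(b_{\rm e}\vee b_{\rm v})$. In Theorem 2 we have $b_{\rm e}\lesssim b_{\rm v}$. Letting $\epsilon\downarrow0$ proves the upper bounds of both theorems.

## IV. MINIMAX LOWER BOUND

Separate lower bounds for the squared bias and the variance would lose a factor of two. We therefore use a single prior, in which $S-2$ rare symbols create the bias and two further symbols create the variance. The hypotheses of either theorem give
$$m\gg S/\ln S,\qquad n\gg Su/\ln S.\tag{7}$$

### A. Adding the variance to the squared bias

**Lemma 6.** *Assume (7). Consider two priors, indexed by $\iota=\pm1$, on nonnegative $(p_i,q_i)_{i\le S-2}$. Write $\bar p=\sum_{i\le S-2}p_i$ and $\bar q=\sum_{i\le S-2}q_i$. Suppose there are deterministic sequences $b\ge0$, $d_0$, $p_0\to0$ and $q_0\to0$, common to both priors, such that:*

- *(A) with probability tending to one, $p_i\le uq_i$ for all $i\le S-2$;*
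- *(B) the two marginal laws of $(X_i,Y_i)_{i\le S-2}$ are at total variation distance $o(1)$;*
- *(C) $\bar p=p_0+o_P(m^{-1/2})$ and $\bar q=q_0+o_P(n^{-1/2})$;*
- *(D) $\sum_{i\le S-2}p_i\ln(p_i/q_i)=d_0+\iota b+o_P(b+\sqrt V)$.*

*Then $R_P\ge(1-o(1))(b^2+V)$.*

### B. Priors for the squared bias

In this subsection $\sigma=2\sqrt{\ln S}$.

**Lemma 7.** *Fix a real continuous function $f$ of polynomial growth on $\mathbb R^d$, and a number $0<a<A[f;B_d]$. There are laws $\Pi_{\pm1}$ on $\mathbb R^d$, depending on $S$, such that independent $W_1,\dots,W_{S-2}\sim\Pi_\iota$ have the following properties.*

1. *The two marginal laws of the conditionally independent counts $N_{il}\sim\mathrm{Poi}(W_{il}^2)$ are at total variation distance $o(1)$.*
2. *For a constant $C_0$, $\max_i|W_i|^2\le C_0\ln S$ with probability tending to one.*
3. *$\sum_iW_{il}^2=\bar w_l+O_P(\sqrt S/\sigma)$, where $\bar w_l=O(S/\sigma^2)$ does not depend on $\iota$.*
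4. *$\sum_if(\sigma W_i)=S(a_0+\iota a_1+o_P(1))$ for constants $a_0$ and $a_1\ge a$.*

We apply this lemma in three ways, exchanging the signs $\iota$ where necessary.

*1) The vertex, with $\rho_\infty<\infty$.* Fix $\rho'>\rho_\infty$ and let $f(w)=F(w_1/\sqrt{1+\rho'},w_2)$. A linear change of variables gives $A[f;B_2]=\kappa(\rho')$. Put
$$s_i=W_{i1}/\sqrt{1+\rho'},\qquad t_i=W_{i2}.$$
Condition (A) holds by construction.

Send each of the $N_{i1}$ points independently to $X_i$ with probability $\rho/(1+\rho')$, to $Y_i$ with probability $1/(1+\rho')$, and otherwise discard it. Then add $N_{i2}$ to $Y_i$. By (3), this produces the correct law of $(X_i,Y_i)$, so (B) follows by data processing.

By property 3, $p_0=O(Su/(n\ln S))$ and $q_0=O(S/(n\ln S))$, while
$$\sqrt m\,(\bar p-p_0)=O_P\Big(\sqrt{\frac{\rho Su}{n\ln S}}\Big),\qquad\sqrt n\,(\bar q-q_0)=O_P\Big(\sqrt{\frac S{n\ln S}}\Big).$$
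Thus (7) gives (C). By (3) and the homogeneity of $F$, the sum in (D) equals
$$\bar p\ln u-\frac u{n\sigma^2}\sum_if(\sigma W_i).$$
Since $(\bar p-p_0)\ln u=o_P(\sqrt V)$, condition (D) holds with $b=a_1Su/(n\sigma^2)$. Letting $a\uparrow\kappa(\rho')$ and $\rho'\downarrow\rho_\infty$ yields
$$R_P\ge(1-o(1))(b_{\rm v}^2+V).\tag{8}$$

*2) The vertex, with $\rho_\infty=\infty$.* Fix $s_0>0$, let $f=F(s_0,\cdot)$, and put $s_i=s_0/\sigma$ and $t_i=W_i$. The $p_i$ are now deterministic, with sum $O(Su/(n\ln S))$. Each $Y_i$ is $N_{i1}$ plus independent Poisson noise of known mean. Conditions (A)–(D) follow as above. Taking the supremum over $s_0$ and using $\kappa(\rho)\to\alpha$ proves (8) again.

*3) The edge.* Suppose $um\gg S\ln S$. Let $f=f_0$, and put
$$p_i=W_i^2/m,\qquad q_i=C_0\ln S/(um).$$
Properties 2 and 1 give (A) and (B). The sum $\bar q$ is deterministic and tends to zero. Also $p_0=O(S/(m\ln S))$ and $\bar p-p_0=O_P(\sqrt{S/\ln S}/m)$, which gives (C). The sum in (D) is
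$$\frac1{m\sigma^2}\sum_if_0(\sigma W_i)+\bar p\ln\frac u{4C_0(\ln S)^2}.$$
Replacing $\bar p$ by $p_0$ changes it by $o_P(\ln u/\sqrt m+b_{\rm e})$. Hence (D) holds with $b=a_1S/(m\sigma^2)$. Letting $a\uparrow\beta$ yields
$$R_P\ge(1-o(1))(b_{\rm e}^2+V).\tag{9}$$

Inequality (8) completes the proof of Theorem 2, and of Theorem 1 when $\rho\ge\rho_*$. Together, (8) and (9) complete the proof of Theorem 1 when $um\gg S\ln S$. ∎

## V. CONCLUSIONS AND FUTURE WORK

To first order, the minimax risk is a worst-case binary variance plus a squared bias set by the edge or the vertex of the constraint cone.

We have not determined the constant when $m\asymp S/\ln S$ or $n\asymp Su/\ln S$. For $\rho<\rho_*$, it also remains open in the window $um\asymp S\ln S$ and in the regime $um\ll n\wedge S\ln S$. A further question is how much the constant must increase when $S$ and $u$ are unknown.

## APPENDIX A: AUXILIARY LEMMAS

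We use the following standard results.

- *Paley–Wiener–Schwartz* [14, Theorem 7.3.1]. A real function belongs to $\mathcal B(K)$ if and only if it extends to an entire function with $|G(z)|\le C(1+|z|)^C\exp(\max_{\xi\in K}\xi\cdot\operatorname{Im}z)$.
- *Growth of bounded functions* [15, Chapter 6]. A bounded $G\in\mathcal B(\sigma B_1)$ satisfies
$$|G(z)|\le\|G\|_\infty e^{\sigma|\operatorname{Im}z|}.\tag{10}$$
- *Poisson Poincaré inequality* [16]. If $Y\sim\mathrm{Poi}(\mu)$, then $\operatorname{Var}f(Y)\le\mu\,\mathbb E(f(Y+1)-f(Y))^2$.
- *Van Trees inequality* [17]. Suppose a regular family has Fisher information at most $I$ on $[-L,L]$. Under the prior density $L^{-1}\cos^2(\pi\tau/2L)$, every estimator of $\tau$ has Bayes risk at least $(I+\pi^2/L^2)^{-1}$.

**Lemma 8.** *If $m,n\to\infty$, then for fixed $\epsilon\in(0,1)$,*
$$R_P((1+\epsilon)m,(1+\epsilon)n)-o(V)\le R(m,n)\le R_P((1-\epsilon)m,(1-\epsilon)n)+o(V).$$

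Multiplying $m$ and $n$ by a common constant preserves our hypotheses and divides $b_{\rm e}$, $b_{\rm v}$ and $V$ by that constant. This justifies the reduction in Section II.

**Lemma 9.** *Let $f$ be real and continuous with polynomial growth, and let $K\ne\mathbb R^d$ be closed and symmetric. Let $a$ be the supremum of $\int f\psi$ over real $\psi$ with $\hat\psi\in C_c^\infty(K^c)$ and $\|\psi\|_1=1$. If $a<\infty$, there is $e$ with $\|e\|_\infty\le a$ such that $f-e$ has spectrum in $K$. If $K$ is compact and convex, then $a=A[f;K]$, and the infimum is attained when finite.*

**Lemma 10.** *The numbers $\beta$ and $\kappa(\rho)$ are finite. For $\sigma\ge1$,*
$$\sigma^2A[h_0;\sigma B_1]\le\beta+C/\sigma,$$
$$\sigma^2A[h_1;\sigma K_{\rho'}]\le\kappa(\rho')+\frac\beta{1+\rho'}+C/\sigma,$$
$$\sigma^2A[h;\sigma K_\rho]\le\kappa(\rho)+C_\rho/\sigma.$$
*Here $C$ is universal, and $C_\rho$ is bounded on compact subsets of $(0,\infty)$.*

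## APPENDIX B: PROOFS OF THE MAIN LEMMAS

### A. Proof of Lemma 1

Let $\nu$ range over laws on $[0,u]$ with mean one, and let $c\in[0,\ln u]$. The integral $\int\phi_c\,d\nu$ is continuous, affine in $\nu$ and convex in $c$. By the minimax theorem [18], it has a saddle point $(\nu_*,c_*)$.

Let $\ell$ be a supporting line at $1$ of the concave envelope of $\phi_{c_*}$. Then $\nu_*$ is supported on the zeros of the nonnegative function $\ell-\phi_{c_*}$. Since
$$\phi_c''(r)=\frac2{mr}\Big(\ln r+1-c+\frac{mr}n\Big),$$
this function is strictly convex on some $[0,r_1]$ and strictly concave on $[r_1,u]$. It has at most one zero in $[0,r_1]$ and none in $(r_1,u)$. So $\nu_*$ is supported on $u$ and one other point.

With $x=u\nu_*(\{u\})\in[0,1]$, it follows that $\nu_*$ is the law under $Q$ of the likelihood ratio for $P=(x,1-x)$ and $Q=(x/u,1-x/u)$. Minimizing over $c$ gives the saddle value $v(x,x/u)\le V$, with endpoint values defined by continuity. This proves part 1.

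Next, $v(x,\theta/u)=v_1\cdot(\ln u)^2/m+v_2\cdot u/n$, where
$$v_1=\frac{x(1-x)}{(\ln u)^2}\Big(\ln\frac{x(u-\theta)}{\theta(1-x)}\Big)^2,\qquad v_2=\frac{(x-\theta/u)^2}{\theta(1-\theta/u)}.$$
These functions are continuous on $(0,1)^2\times[u_0,\infty]$, with values $x(1-x)$ and $x^2/\theta$ at $u=\infty$. On the diagonal $\theta=x$ they extend continuously to $[0,1]\times[u_0,\infty]$ and are positive at $x=1/2$. This proves part 2.

For part 3, use uniform continuity twice. First move a maximizing $x$ a fixed distance away from $0$ and $1$. Then replace $\theta=x$ by $x+\delta$ for a sufficiently small $\delta$. ∎

### B. Proof of Lemma 2

We have $\frac d{d\mu}\mathbb EH_Y=\mathbb E\frac1{Y+1}=(1-e^{-\mu})/\mu$. Hence $\mathbb EH_Y=\gamma+\ln\mu+E_1(\mu)$, where $\gamma$ is Euler's constant. Together with $\mathbb E[XH_{X-1}]=\lambda\mathbb EH_X$, this gives the formula for the mean.

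For the variance, put $r_i=p_i/q_i$ and consider
$$\sum_i\Big[\frac{X_i}m(\ln r_i-c_*)-\frac{Y_i}n(r_i-1)\Big],$$
omitting terms whose counts vanish almost surely. By Lemma 1, this sum has variance at most $V$.

Up to a constant, $\hat D_0$ minus this sum is $1/m$ times a sum of independent remainders, one for each symbol with $p_i>0$. With $U=H_Y-\gamma-\ln\mu$, each remainder has the form
$$\big[XH_{X-1}-X(\gamma+1+\ln\lambda)\big]-\big[(X-\lambda)U+\lambda(U-Y/\mu)\big].\tag{11}$$

The Poincaré inequality and the bound $(Y+1)^{-2}\le2/((Y+1)(Y+2))$ give $\operatorname{Var}U\le2/\mu$. Since $\mathbb EU=E_1(\mu)$, we get $\mu\mathbb EU^2\le C$. Similarly,
$$\mu^2\operatorname{Var}(U-Y/\mu)\le\mu\,\mathbb E\frac{(Y+1-\mu)^2}{(Y+1)^2}\le4.$$
Indeed, the middle expression is at most $1$ for $\mu\le1$, and is always at most $(2/\mu)\mathbb E(Y-1-\mu)^2=2(\mu+1)/\mu$.

Since $\lambda\le\rho\mu$, the second bracket of (11) has variance
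$$\lambda\mathbb EU^2+\lambda^2\operatorname{Var}(U-Y/\mu)\le C(\rho+\rho^2).$$
The first bracket has forward difference $H_X-\gamma-\ln\lambda-\mathbb 1(X=0)$, so its variance is at most $C$ by the same bounds. The identity $(1+\rho)/m=1/m+u/n$ finishes the proof. ∎

### C. Proof of Lemma 3

For real $a,a'$,
$$\mathbb E(1+a)^X(1+a')^X=e^{\lambda(a+a'+aa')}=\mathbb Ee^{az_1+a'\bar z_1}.$$
Comparing coefficients gives $\mathbb E(X)_j(X)_l=\mathbb Ez_1^j\bar z_1^l$, and likewise for $Y$. This proves both identities for polynomials. In general, Cauchy's estimates give $|g_{jl}|\le C^{1+j+l}/(j!\,l!)$, so dominated convergence applies on both sides.

For $\lambda>0$,
$$|z_1|\le\tfrac12\big(|z_1|^2/\lambda+\lambda\big)=\operatorname{Re}z_1+\tfrac12|Z_1|^2.$$
The case $\lambda=0$ is trivial, and $z_2$ is treated in the same way. Finally, complete the square in $\mathbb Ee^{\tau|Z|}=2\int_0^\infty r^3e^{\tau r-r^2}dr$. ∎

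### D. Proof of Lemma 4

Let $G_0$ be an even best approximation of $h_0$ from $\mathcal B(\sigma B_1)$, so that $\|G_0\|_\infty\le2\|h_0\|_\infty$. Put
$$g_2=\rho^{-1}G_0(\sqrt\rho\,s)=\rho^{-1}G_0(\sqrt\lambda).$$
Its spectrum lies in $\sigma K_\rho$. The claimed bounds for $g_2$ follow from Lemmas 3 and 10 and from (10).

The Fourier transform of $x\mapsto E_1(x^2)$ is
$$a(\xi)=2\sqrt\pi\int_0^1e^{-\xi^2r^2/4}dr,$$
which satisfies $|a^{(j)}(\xi)|\le C_j(1+|\xi|)^{-1-j}$. Define $\ell$ by $\hat\ell(\xi)=a(\xi)\varphi(\xi/\sigma)$, where $\varphi$ is real, even, smooth, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. The $j$th derivative of $a-\hat\ell$ has $L^1$ norm $O(\sigma^{-j})$ for $j\ge1$. Therefore
$$|x|^j\,|E_1(x^2)-\ell(x)|\le C\sigma^{-j},\qquad j=2,3.\tag{12}$$

Put $g_1=s^2\ell(\sqrt{s^2+t^2})=\lambda\ell(\sqrt\mu)/\rho$. Its error bound follows from (12) and $s^2\le\mu$. For $w\in\mathbb C^2$, write $w\cdot w=w_1^2+w_2^2$. Then
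$$2(\operatorname{Im}\sqrt{w\cdot w})^2\le|w|^2-\operatorname{Re}(w\cdot w)=2|\operatorname{Im}w|^2,$$
so $g_1\in\mathcal B(\sigma B_2)$ by the Paley–Wiener–Schwartz theorem.

Fourier inversion and (12) give $|(1+x^2)\ell(x)|\le C\sigma$ on $\mathbb R$. By (10) and (4),
$$|\ell(\sqrt{z_2})|\le C\sigma(1+|z_2|)^{-1}e^{\sigma|Z|/2},$$
where (10) is applied to both $\ell(x)$ and $x^2\ell(x)$. Also $\mu\le2|z_2|+|Z|^2$, and
$$\rho^{-2}\mathbb E|z_1|^2=\rho^{-2}(\lambda^2+\lambda)\le(1+1/\rho)(1+\mu)^2.$$
Lemma 3 and the independence of $z_1$ and $z_2$ now give
$$\mathbb E\tilde g_1^2\le C\sigma^2(1+1/\rho)\,\mathbb E\big[(1+|Z|^2)^2e^{\sigma|Z|}\big]\le C\sigma^C(1+1/\rho)e^{\sigma^2/4}.$$
∎

### E. Proof of Lemma 5

We may assume $\rho=\rho'$. Otherwise, retain each point counted by $X$ with probability $\rho'/\rho$, and average the resulting statistic over this thinning.

Use the coordinates $w=(\sqrt{1+\rho}\,s,t)$. In them $g$ has spectrum in $\sigma B_2$, and
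$$w_1^2=(1+1/\rho)\lambda,\qquad w_2^2=\mu-\lambda/\rho,\qquad w\cdot w=\lambda+\mu.\tag{13}$$

Fix $\delta>0$. Let $k$ be a real radial Schwartz function with $\hat k=1$ near $B_2$ and spectrum in $(1+\delta)B_2$. Analytic continuation gives $k(w)=k(\sqrt{w\cdot w},0)$ on $\mathbb C^2$. Fourier inversion then yields
$$|k(w)|\le C\exp\big((1+\delta)|\operatorname{Im}\sqrt{w\cdot w}|\big).\tag{14}$$

Let $L=c_1\sigma$, with $c_1$ chosen below. Let $\omega:\mathbb R^2\to[0,1]$ be radial and $(2/L)$-Lipschitz, equal to one for $|w|\le L/2$ and to zero for $|w|\ge L$. For real $w$ we have $|w|^2\le(1+\rho)\mu$, so $\omega=1$ when $\mu\le c\sigma^2$ for a suitable $c$. Define
$$\Gamma(w)=\sigma^2\int_{\mathbb R^2}k(\sigma(w-a))\,\omega(a)g(a)\,da .$$
This function has compact spectrum and is even in each variable. Let $T=\tilde\Gamma$.

*Mean.* Without the factor $\omega(a)$, the integral reproduces $g(w)$. Thus, for real $w$,
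$$|\Gamma-\omega g|\le\|g\|_\infty\int\sigma^2|k(\sigma a)|\frac{2|a|}L\,da\le C\sigma^{-2}\|g\|_\infty.$$

*Second moment.* Let $w\in\mathbb C^2$ solve (13) with $(z_1,z_2)$ in place of $(\lambda,\mu)$, and put $\zeta=w\cdot w=z_1+z_2$. By (4), $|z_1|+|z_2|\le\operatorname{Re}\zeta+|Z|^2/2$. It follows that
$$|\operatorname{Im}\sqrt\zeta|\le|Z|/2,\qquad|w|\le C\big(\sqrt{|\zeta|}+|Z|\big),$$
where $C$ depends only on $I$.

For real $a$ with $|a|\le L$, let $\zeta'=(w-a)\cdot(w-a)$. Choose the square roots so that $\Delta=|\sqrt{\zeta'}-\sqrt\zeta|$ is at most $\Sigma=|\sqrt{\zeta'}+\sqrt\zeta|$. Then $\sqrt{|\zeta|}\le\Sigma$, and
$$\Delta\Sigma=|\zeta'-\zeta|\le2L|w|+L^2\le CL\Sigma+CL|Z|+L^2.$$
Since $\Delta\le\Sigma$, this implies $\Delta^2\le CL\Delta+CL|Z|+L^2$. Hence $\Delta\le\delta|Z|+C_\delta L$, with $C_\delta$ independent of $c_1$.

By (14),
$$|\Gamma(w)|\le C\sigma^2L^2\|g\|_\infty\exp\Big((1+\delta)\sigma\big[(\tfrac12+\delta)|Z|+C_\delta L\big]\Big).$$
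Lemma 3 now gives
$$\mathbb ET^2\le C\sigma^C\|g\|_\infty^2\exp\Big(\frac{\sigma^2}4\big[(1+\delta)^2(1+2\delta)^2+8(1+\delta)C_\delta c_1\big]\Big).$$
Choose $\delta$, and then $c_1$, so that the bracket is at most $1+\epsilon/2$. The remaining slack absorbs $\sigma^C$. ∎

### F. Proof of Lemma 6

Fix $\epsilon\in(0,1)$ and $L>0$. Take $x$ and $\delta$ from Lemma 1, and put $y=(x+\delta)/u$ and $v=v(x,y)$. Define
$$a=\frac{x(1-x)}{m\sqrt v}\ln\frac{x(1-y)}{y(1-x)},\qquad a'=\frac{y-x}{n\sqrt v}.$$
Then
$$\frac{ma^2}{x(1-x)}+\frac{na'^2}{y(1-y)}=1,\qquad|a|\le m^{-1/2},\qquad|a'|\le(un)^{-1/2}.\tag{15}$$

*The prior.* Draw a uniform sign $\iota$, and draw the rare symbols from the corresponding prior. Independently draw $\tau\in[-L,L]$ from the prior in the van Trees inequality. Set
$$p_{S-1}=x+\tau a,\quad q_{S-1}=y+\tau a',\quad p_S=1-p_{S-1}-\bar p,\quad q_S=1-q_{S-1}-\bar q.$$
These four numbers are $1+o_P(1)$ times $x$, $y$, $1-x$ and $1-y$, respectively. Moreover,
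$$uq_{S-1}-p_{S-1}=\delta+o(1),\qquad uq_S-p_S\ge u_0-1-\delta-o_P(1).$$
By (A), the pair belongs to $\mathcal U_{S,u}$ with probability tending to one. On the exceptional event, replace it by a fixed member of $\mathcal U_{S,u}$.

*The target.* The numbers $1-x$ and $1-y$ are bounded away from zero. By (C), replacing $(\bar p,\bar q)$ by $(p_0,q_0)$ therefore changes $p_S\ln(p_S/q_S)$ by $o_P(\sqrt V)$. After this replacement, the contribution of the last two symbols has $\tau$-derivative
$$a\ln\frac{p_{S-1}q_S}{q_{S-1}p_S}+a'\Big(\frac{p_S}{q_S}-\frac{p_{S-1}}{q_{S-1}}\Big)=\sqrt v+o(|a|+u|a'|)=\sqrt v+o(\sqrt V),$$
uniformly in $\tau$. By (D), there is a deterministic $d_1$ such that
$$D(P\|Q)=\Theta+o_P(b+\sqrt V),\qquad\Theta=d_1+\iota b+\tau\sqrt v.$$

*The data.* We have $\mathrm{TV}(\mathrm{Poi}(r),\mathrm{Poi}(r'))\le|\sqrt r-\sqrt{r'}|$. So by (C), the same replacement changes the joint law of $(\iota,\tau,\text{data})$ by $o(1)$ in total variation. By (B), at a further cost of $o(1)$, we may give the rare counts their law under $\iota=-1$ for both signs.

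Denote expectation under the resulting law by $\mathbb E'$. Under this law, $\iota$ is independent of $(\tau,\text{data})$. By (15), the Fisher information for $\tau$ is $1+o(1)$, uniformly on $[-L,L]$. The van Trees inequality gives, for every estimator $\check D$,
$$\mathbb E'(\check D-\Theta)^2\ge b^2+\frac v{1+o(1)+\pi^2/L^2}.\tag{16}$$

*Conclusion.* Given any $\hat D$, let $\check D$ be its projection on the interval with center $d_1$ and length $\Lambda=2(b+L\sqrt v)$. This interval contains $\Theta$. The loss in (16) is then at most $\Lambda^2=O(b^2+V)$, so (16) holds under the original law up to an error $o(b^2+V)$. Also
$$|\check D-\Theta|\le|\hat D-D|+\min\{|D-\Theta|,\Lambda\},$$
and the last term is $o(b+\sqrt V)$ in $L^2$. These errors are uniform in $\hat D$. Letting $L\to\infty$ and $\epsilon\to0$ proves the lemma. ∎

### G. Proof of Lemma 7

By Lemma 9, choose a real $\psi$ with $\|\psi\|_1=1$, $\hat\psi\in C_c^\infty(B_d^c)$ and $a_1=\int f\psi\ge a$. Since $\int\psi=0$, its positive and negative parts $\psi_\pm$ each have mass $1/2$.

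A partition of unity gives a finite decomposition $\psi=\sum_j\psi_j$ with $\hat\psi_j\in C_c^\infty(\{\xi\cdot e_j>1+\delta\})$, for unit vectors $e_j$ and some $\delta>0$. By Fourier inversion,
$$|\psi_j(w+iye_j)|\le Ce^{-(1+\delta)y},\qquad w\in\mathbb R^d,\ y\ge0.$$

For $N\in\mathbb Z_{\ge0}^d$ and $z\in\mathbb C^d$, let $\pi_N(z)=\prod_le^{-z_l^2}z_l^{2N_l}/N_l!$ and $z^*=(|z_1|,\dots,|z_d|)$. Then
$$|\pi_N(z)|=e^{2|\operatorname{Im}z|^2}\pi_N(z^*).$$

Put $\varphi(w)=\sigma^d\psi(\sigma w)e^{-\delta|w|^2}$. Let $\nu$ be the law of $(w+i\sigma e_j/4)^*$, where $j$ is uniform and $w$ has density proportional to $e^{-\delta|w|^2}$. Write $M_\nu(N)=\int\pi_N\,d\nu$.

In the $j$th term of $\int\varphi\pi_N$, shift the contour by $i\sigma e_j/4$. The Gaussian decay of the integrand justifies the shift. The resulting exponential factor is
$$\exp\big(-(1+\delta)\sigma^2/4+(2+\delta)\sigma^2/16\big)=S^{-1/2-3\delta/4}.$$
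Consequently, for large $S$ and every $N$,
$$\Big|\int\varphi\,\pi_N\Big|\le\eta\,M_\nu(N),\qquad\eta=S^{-1/2-\delta/2}.\tag{17}$$

Define
$$\Pi_{\pm1}=\frac{\varphi_\pm(w)\,dw+S^{-\delta/2}\nu}{c_\pm},$$
where the normalizing constants $c_\pm$ tend to $1/2$. Let $M_\pm$ be the corresponding laws of the counts of one symbol.

Summing (17) over $N$ gives $|c_+-c_-|\le\eta$. Hence $|M_+-M_-|\le C\eta(M_\nu+M_-)$. Since $M_-\ge S^{-\delta/2}M_\nu$ for large $S$,
$$\chi^2(M_+\|M_-)\le C\eta^2S^{\delta/2}=o(1/S).\tag{18}$$
Tensorization proves property 1.

The mass of $|\varphi|$ on $\{|w|^2>C_0\ln S\}$ is at most $S^{-\delta C_0}$. Under $\nu$, $|W|^2$ is $\sigma^2/16$ plus the squared norm of a fixed Gaussian vector. A union bound proves property 2 for large $C_0$.

For each continuous $\Phi$ of polynomial growth, dominated convergence gives
$$\mathbb E_\pm\Phi(\sigma W)\to2\int\Phi\psi_\pm,\tag{19}$$
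because the contribution of $\nu$ is $O(S^{-\delta/2}\sigma^C)$. Applying (19) to $f$ and $f^2$, and using Chebyshev's inequality, proves property 4.

Finally, (19) shows that $\mathbb E_\pm W_{1l}^2=O(\sigma^{-2})$ and $\mathbb E_\pm W_{1l}^4=O(\sigma^{-4})$. Thus $\operatorname{Var}_-N_{1l}=O(\sigma^{-2})$. By Cauchy–Schwarz and (18),
$$|\mathbb E_+W_{1l}^2-\mathbb E_-W_{1l}^2|=|\mathbb E_+N_{1l}-\mathbb E_-N_{1l}|=o\big(1/(\sigma\sqrt S)\big).$$
Property 3 follows with $\bar w_l=(S-2)\mathbb E_-W_{1l}^2$. ∎

## APPENDIX C: PROOFS OF THE AUXILIARY RESULTS

### A. Proof of Lemma 8

All estimates may be clipped to $[0,\ln u]$. In either inequality, simulate the smaller experiment by discarding samples from the larger one, and output zero if too few are available. Poisson tail bounds show that the added risk is at most $(\ln u)^2(e^{-cm}+e^{-cn})$, with $c=c(\epsilon)>0$. This is $o(V)$ by Lemma 1. ∎

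### B. Proof of Lemma 9

By Hahn–Banach, the functional $\psi\mapsto\int f\psi$ extends to $L^1$ with norm $a$. Let $e\in L^\infty$ represent the extension. Then $f-e$ annihilates every real $\psi$ with $\hat\psi\in C_c^\infty(K^c)$. Since $K$ is symmetric, it also annihilates the complex ones, so its spectrum lies in $K$.

For compact convex $K$, the function $f-e$ agrees almost everywhere with an element of $\mathcal B(K)$, which approximates $f$ within $a$. Conversely, $\int f\psi=\int(f-G)\psi\le\|f-G\|_\infty$ for every $G\in\mathcal B(K)$. ∎

### C. Proof of Lemma 10

Let $J(z)=E_1(z)+\ln z$. Since $J'(z)=\int_0^1e^{-zr}dr$, we have $|J^{(j)}(z)|\le C_j(1+z)^{-j}$ for $z\ge0$ and $j\ge1$. By Leibniz's rule, the following functions have bounded third derivatives:
$$h_0+f_0=s^2J(s^2),\qquad h_1+F+f_0=s^2J(s^2+t^2),$$
$$h+F=s^2J(s^2+t^2)-s^2J(\rho s^2)+s^2\ln\rho.$$
For the last function, the bound is locally uniform in $\rho$.

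Let $\Phi$ be any of these functions. Take a real Schwartz kernel $k$ with spectrum in $B_d$ and $\hat k=1$ near zero, and put $k_\sigma=\sigma^dk(\sigma\,\cdot)$. Convolution with $k_\sigma$ reproduces polynomials, so Taylor's formula gives
$$\|\Phi-k_\sigma*\Phi\|_\infty=O(\sigma^{-3}),\qquad\|\nabla(\Phi-k_\sigma*\Phi)\|_\infty=O(\sigma^{-2}).\tag{20}$$
Since $h_0$ and $h$ are bounded, $\beta$ and $\kappa(0)\ge\kappa(\rho)$ are finite.

The function $F$ is homogeneous of degree two, and so is $f_0$ modulo polynomials. Thus
$$A[F;\sigma K]=\sigma^{-2}A[F;K],\qquad A[f_0;\sigma B_1]=\sigma^{-2}\beta.\tag{21}$$
The ellipse $\sigma K_{\rho'}$ contains the segment $|\xi|\le\sigma\sqrt{1+\rho'}$, $\eta=0$. The three inequalities now follow from (20), (21) and the triangle inequality. ∎

### D. Proof of Proposition 1

Neither $f_0$ nor $F(a,\cdot)$, for $a>0$, extends to an entire function. Best approximations are attained, so $\beta>0$ and $\alpha>0$.

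For $\rho<\rho'$ we have $K_\rho\subset K_{\rho'}\subset\sqrt{(1+\rho')/(1+\rho)}\,K_\rho$. By (21),
$$\frac{1+\rho}{1+\rho'}\,\kappa(\rho)\le\kappa(\rho')\le\kappa(\rho).$$
Hence $\kappa$ is continuous and nonincreasing, and $(1+\rho)\kappa(\rho)$ is nondecreasing.

If $G\in\mathcal B(K_\rho)$, then $G(a,\cdot)\in\mathcal B(B_1)$ by the Paley–Wiener–Schwartz theorem. Therefore $\kappa(\rho)\ge\alpha$. It follows that $\rho\kappa(\rho)$ increases strictly from zero to infinity.

It remains to prove $\lim\kappa\le\alpha$. Suppose $\hat\psi\in C_c^\infty(\{|\eta|>1\})$. Every slice $\psi(s,\cdot)$ has spectrum outside $B_1$, so $\int F\psi\le\alpha\|\psi\|_1$. By Lemma 9, there is $e$ with $\|e\|_\infty\le\alpha$ such that $F-e$ has spectrum in the strip $|\eta|\le1$.

By (20), applied to $h+F$ with $\rho=\sigma=1$, we can also write $F=G_0+e_0$. Here $G_0\in\mathcal B(B_2)$, and $e_0$ is bounded and uniformly continuous.

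Let $j$ be a Schwartz probability density on $\mathbb R$ with spectrum in $B_1$, and put $j_L(s)=Lj(Ls)$ for $L\ge1$. Convolving in $s$ only, define
$$G=G_0+j_L*(e_0-e).$$
The spectrum of $G$ lies in $[-L,L]\times[-1,1]$, and
$$\|F-G\|_\infty\le\alpha+\|e_0-j_L*e_0\|_\infty.$$
For any $\epsilon>0$, this rectangle lies in $(1+\epsilon)K_\rho$ once $\rho$ is large. By (21),
$$\lim_{\rho\to\infty}\kappa(\rho)\le(1+\epsilon)^2\big(\alpha+\|e_0-j_L*e_0\|_\infty\big).$$
Let $L\to\infty$ and $\epsilon\to0$. ∎

## REFERENCES

[1] Y. Han, J. Jiao, and T. Weissman, "Minimax rate-optimal estimation of divergences between discrete distributions," arXiv:1605.09124, 2016.

[2] Y. Bu, S. Zou, Y. Liang, and V. V. Veeravalli, "Estimation of KL divergence: Optimal minimax rate," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[3] Y. Han, J. Jiao, and T. Weissman, "Minimax estimation of divergences between discrete distributions," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

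[4] G. Valiant and P. Valiant, "Estimating the unseen: An n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs," in *Proc. STOC*, 2011.

[5] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[6] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[7] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[8] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[9] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

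[10] D. S. Lubinsky, "On the Bernstein constants of polynomial approximation," *Constr. Approx.*, vol. 25, 2007.

[11] P. Grassberger, "Finite sample corrections to entropy and dimension estimates," *Phys. Lett. A*, vol. 128, 1988.

[12] Z. Zhang and M. Grabchak, "Nonparametric estimation of Küllback–Leibler divergence," *Neural Comput.*, vol. 26, 2014.

[13] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform, Part I," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[14] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[15] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[16] C. A. J. Klaassen, "On an inequality of Chernoff," *Ann. Probab.*, vol. 13, 1985.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[18] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.
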